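# THE CAPACITY OF MAX-MIN FUNCTIONS IN PIECEWISE LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression functions given as a maximum of $K$ minima of $M$ linear functions of $n$ variables are studied. They have $p=(n+1)KM$ parameters. Their pseudo-dimension is determined, up to absolute constants, for all $n$, $K$ and $M$. With one input variable it is of order $p$ if $M\le2$, and of order $p\,\alpha(K)$ if $M\ge3$, where $\alpha$ is the inverse Ackermann function. The lower bound holds in a strong form: on suitable inputs, every response vector from a box can be almost interpolated. As an application, the optimal size of $\varepsilon$-nets for regions below line segments is shown to be of order $\varepsilon^{-1}\alpha(1/\varepsilon)$.

## 1. Introduction

This paper asks on how many observations a max-min of linear functions can follow pure noise.

Max-min regression estimates were studied by Bagirov, Clausen and Kohler [4]. Bagirov, Taheri and Asadi [5] compute them by difference of convex optimization. They describe a model by its configuration $(K,M)$, restrict the configuration to avoid overfitting, and observe that generalization depends on the numbers of linear functions and input variables. One of their error measures accounts for model size through the number $p$ of parameters. It is natural to ask for which configurations $p$ is the right measure of size.

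The standard measure in distribution-free regression is the pseudo-dimension $V$ [12]. A counting argument from [6] gives $V=O(p\log 2KM)$. For convex models, that is $M=1$, the logarithm can be removed if $n\le2$ [6, 9], but not in higher dimensions [8] (see also [3]). A logarithm is also needed for unions of lines in the plane [10].

We prove that $V$ is of order $p\Lambda$, where $\Lambda$ is given in Table 1.

**Table 1.** The factor $\Lambda$

| | $M=1$ | $M=2$ | $M\ge3$ |
|---|---|---|---|
| $n=1$ | $1$ | $1$ | $\alpha(K)$ |
| $n=2$ | $1$ | $\log 2K$ | $\log 2K$ |
| $n\ge3$ | $\log 2KM$ | $\log 2KM$ | $\log 2KM$ |

The last two rows can be derived from the works just cited and a product construction. The main new result is the lower bound with the factor $\alpha(K)$. An envelope of $K$ segments can have order $K\alpha(K)$ pieces [20], but these pieces are controlled by only $O(K)$ parameters, and their number gives no lower bound on $V$. We show that order $K\alpha(K)$ function values can nevertheless be prescribed independently, to any fixed relative accuracy.

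Section 2 states the problem, and Section 3 contains the upper bounds. The geometric construction is given in Section 4, and the main result is proved in Section 5. Section 6 treats $\varepsilon$-nets, and Section 7 lists what remains open.

Throughout, linear functions may have a constant term, logarithms are binary, and $[m]=\{1,\dots,m\}$. The letters $c,C$ denote positive absolute constants, and $c_\eta>0$ depends only on $\eta$. We write $B^{(x)}$ for the $x$-fold iterate of a function $B$ and put
$$A_1(x)=2x,\qquad A_{k+1}(x)=A_k^{(x)}(1),\qquad \alpha(K)=\min\{k\ge1: A_k(k)\ge K\}.$$
Then $A_2(x)=2^x$, and $A_k(x)$ is nondecreasing in both arguments.

## 2. Problem statement

Let $\mathcal F(n,K,M)$ be the class of functions
$$\varphi(a)=\max_{k\in[K]}\min_{j\in[M]}\big(\langle x^{kj},a\rangle+y_{kj}\big),\qquad a\in\mathbb R^n,$$
where $x^{kj}\in\mathbb R^n$ and $y_{kj}\in\mathbb R$. For data $(a^i,b_i)$, $i\in[m]$, the regression problem of [5] is
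$$\text{minimize }\ \frac1m\sum_{i=1}^m\big(\varphi(a^i)-b_i\big)^2\quad\text{subject to }\varphi\in\mathcal F(n,K,M).\tag{1}$$

**Definition 2.1.** Points $(a^i,r_i)$, $i\in[m]$, are *shattered* if every subset of $[m]$ equals $\{i:\varphi(a^i)\ge r_i\}$ for some $\varphi\in\mathcal F(n,K,M)$. The *pseudo-dimension* $V(n,K,M)$ is the largest size of a shattered set.

This definition concerns the signs of residuals. The next one concerns their size.

**Definition 2.2.** Let $0<\eta<1$. Denote by $W_\eta(n,K,M)$ the largest $m$ for which there are $a^i\in\mathbb R^n$, $r_i\in\mathbb R$ and $\sigma_i>0$, $i\in[m]$, with the following property. Whenever $|b_i-r_i|\le\sigma_i$ for all $i$, some $\varphi\in\mathcal F(n,K,M)$ satisfies
$$|\varphi(a^i)-b_i|<\eta\sigma_i,\qquad i\in[m].$$
The number $W^1_\eta(n,K,M)$ is defined in the same way with all $\sigma_i=1$.

Taking $b_i=r_i\pm\sigma_i$ shows that
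$$W^1_\eta\le W_\eta\le V.\tag{2}$$
The following proposition allows us to prove lower bounds for small configurations only.

**Proposition 1.** *Let $U$ be one of $V$, $W_\eta$, $W_\eta^1$. If $n\ge n_0$, $K\ge K_0$ and $M\ge M_0$, then*
$$\frac{U(n,K,M)}{(n+1)KM}\ \ge\ \frac18\cdot\frac{U(n_0,K_0,M_0)}{(n_0+1)K_0M_0}.$$
*In particular, $U(n,K,M)\ge p/8$.*

**Proof.** The function $U$ is nondecreasing in each argument, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$. So it suffices to show that multiplying one of $n+1$, $K$, $M$ by an integer $J$ multiplies $U$ by at least $J$.

Let $X$ be a set of inputs attaining $U(n,K,M)$. A finite family $\Phi\subset\mathcal F(n,K,M)$ suffices for the defining property; in Definition 2.2 this follows from compactness of the box. It is enough to find $J$ disjoint copies of $X$ and a fixed function $g$ on their union such that, for any $\varphi^1,\dots,\varphi^J\in\Phi$, some member of the larger class equals $\varphi^l+g$ on the $l$-th copy for every $l$.

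Choose $z^1,\dots,z^J$ so far apart that each point of $X+z^l$ is strictly closer to $z^l$ than to the other chosen points. The functions $g_l(a)=T(\|a-z^l\|^2-\|a\|^2)$ are linear. Write $\varphi^l=\max_k\psi_k^l$, where $\psi^l_k$ is a minimum of $M$ linear functions. Then
$$\max_k\min_l\big(\psi^l_k(a-z^l)+g_l(a)\big)\quad\text{and}\quad\max_l\big(\varphi^l(a-z^l)-g_l(a)\big)$$
belong to $\mathcal F(n,K,JM)$ and $\mathcal F(n,JK,M)$, respectively. For large $T$, independent of the choice from $\Phi$, the extrema over $l$ are attained on $X+z^l$ at the index $l$. This settles the cases of $M$ and $K$.

Finally, identify $\mathbb R^{J(n+1)-1}$ with the hyperplane
$$\{(a^1,\tau_1,\dots,a^J,\tau_J):\tau_1+\dots+\tau_J=1\}.$$
Let the $l$-th copy of $a\in X$ have $(a,1)$ in the $l$-th block and zeros elsewhere. A linear function can be prescribed independently on these copies, so we may take $g=0$.

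The last assertion follows from $U(1,1,1)\ge2$. $\square$

## 3. Upper bounds

We use three known facts.

- The upper envelope of $K$ segments has at most $CK\alpha(K)$ pieces [14].
- A sequence on $K$ symbols with no equal neighbours and no subsequence $u,v,u,v$, where $u\ne v$, has length at most $2K-1$ [18, Chapter 7].
- Unions of $K$ half-spaces in $\mathbb R^3$ have VC-dimension at most $4K$ [9].

Adding a small constant to $\varphi$ makes all inequalities in Definition 2.1 strict. Therefore the map $\varphi\mapsto-\varphi$ gives
$$V(n,K,1)=V(n,1,K).\tag{3}$$
The same identity holds for $W_\eta$ and $W^1_\eta$.

**Proposition 2.** *For all $n,K,M$ one has $V(n,K,M)\le Cp\Lambda$.*

**Proof.** Consider functions obtained by a fixed max-min expression from $J$ members of a class of pseudo-dimension at most $v$. If they shatter $m\ge v$ points, Sauer's lemma gives $2^m\le(em/v)^{vJ}$. Hence $m\le CvJ\log 2J$.

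The choice $v=n+1$, $J=KM$ proves the assertion for $n\ge3$. For $n=2$, the third fact and (3) give $V(2,K,1)\le4K$ and $V(2,1,M)\le4M$. The choice $v=4M$, $J=K$ completes this case.

Let $n=1$. The inputs of a shattered set of size $m$ are distinct. Form $\lfloor m/3\rfloor$ disjoint consecutive triples of them, and on each triple prescribe a pattern which no linear function realizes. A function realizing all these patterns has at least $\lfloor m/3\rfloor$ breakpoints. It remains to count the pieces of $\varphi\in\mathcal F(1,K,M)$.

If $M\le2$, the graph of each minimum consists of a leftward and a rightward ray. Break ties by index. Two rightward rays cannot appear on the envelope of the rightward rays in the order $u,v,u,v$, because their order changes at most once after both have started. This envelope therefore has at most $2K-1$ pieces, and so has the envelope of the leftward rays. Their maximum $\varphi$ has at most $CK$ pieces.

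For general $M$ we use a standard subdivision (compare [13]). The $K$ minima have fewer than $KM$ breakpoints, counted with multiplicity. Cut the line at every $K$-th of them. This gives at most $M$ intervals, and on each of them $\varphi$ is the envelope of at most $2K$ possibly unbounded segments. Thus $\varphi$ has at most $CKM\alpha(K)$ pieces. $\square$

## 4. Arrangements of segments

In this section we construct vertical intervals, each crossed by many segments at evenly spread heights, such that no segment passes above any of the intervals.

Fix an integer $D\ge4$. A *gate* is a closed vertical interval of positive length in the plane, divided into $D$ equal parts. The relative interiors of these parts are its *cells*. Segments are closed and nonvertical. The *shadow* of a segment is the closed set of points lying on it or vertically below it. A segment *crosses* a gate if one of its interior points lies in a cell of the gate.

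**Definition 4.1.** Let $t,d\ge0$ be integers and $\rho>1$. A *$(t,d,\rho)$-arrangement* consists of finitely many points, called *hubs*, gates, and segments of negative slope, with the following properties.

**(A1)** The hubs and gates have pairwise distinct abscissae. The number $h$ of hubs is a positive multiple of $D$. If $\xi_1<\dots<\xi_h$ are their abscissae, then $\xi_{j+1}-\xi_j$ equals the smallest of these gaps whenever $D\nmid j$.

**(A2)** The left endpoint of each segment is a hub. Exactly $d$ segments start at each hub, and their slopes $-s_1,\dots,-s_d$ satisfy $s_{j+1}\ge\rho s_j$. No hub lies in the shadow of a segment starting at another hub.

**(A3)** Each segment crosses exactly $t$ gates, and its shadow is disjoint from all other gates. Each cell is met by exactly one segment.

**(A4)** Two segments cross at most one common gate, and none if they start at the same hub.

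Define
$$h(0,d)=h(t,0)=D,\qquad h(t,d)=h(t,d-1)\cdot h\big(t-1,h(t,d-1)\big)\quad(t,d\ge1).$$

**Proposition 3.** *For all $t,d\ge0$ and $\rho>1$ there is a $(t,d,\rho)$-arrangement with $h(t,d)$ hubs.*

**Proof.** We use lexicographic induction on $(t,d)$, for all $\rho$ at once. If $t=0$ or $d=0$, take the hubs $(1,0),\dots,(D,0)$ and no gates. From each hub draw $d$ segments with slopes $-\rho^j$, $j\in[d]$, and horizontal extent $1/2$.

Let $t,d\ge1$. Take a $(t,d-1,\rho)$-arrangement $\mathcal I$, called *inner*, with $h=h(t,d-1)$ hubs $(\xi_j,\zeta_j)$. Scale it so that the smallest gap in (A1) is $1$. Then take a $(t-1,h,\rho')$-arrangement $\mathcal O$, called *outer*, with $h(t-1,h)$ hubs and
$$\rho'=2(\xi_h-\xi_1+2).$$

*Step 1: new gates.* Fix a hub $o$ of $\mathcal O$, and let $-s_1,\dots,-s_h$ be the slopes at $o$. For $L>0$, let $R_j$ be the rightward ray from $(\xi_j,\zeta_j)$ with slope $-(L+s_j)$. In the $(a,b)$-plane of $\mathcal I$ introduce the coordinates $u=a/L$, $z=a+b/L$. This affine change preserves vertical lines and their orientation. The ray $R_j$ lies on the line
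$$z=\xi_j-s_ju+(\zeta_j+s_j\xi_j)/L.\tag{4}$$

For $i=0,D,\dots,h-D$ define the gate
$$G_i=\Big\{u=\frac1{2s_{i+D}},\quad \xi_{i+1}-1\le z\le\xi_{i+D}\Big\}.$$
These gates have distinct abscissae. By (A1), the cells of $G_i$ are given by $\xi_j-1<z<\xi_j$, where $i<j\le i+D$. At the abscissa of $G_i$ we have
$$\begin{aligned}
&\xi_j-s_ju<\xi_j\le\xi_{i+1}-1&&\text{if } j\le i,\\
&\xi_j-\tfrac12\le\xi_j-s_ju<\xi_j&&\text{if } i<j\le i+D,\\
&\xi_j-s_ju\le\xi_h-\rho'/2<\xi_{i+1}-1&&\text{if } j>i+D.
\end{aligned}$$

The last term of (4) tends to zero as $L\to\infty$. We can therefore fix one $L$ such that the following hold for all hubs $o$.

(i) The gates $G_i$ lie strictly to the right of all of $\mathcal I$. The rays $R_{i+1},\dots,R_{i+D}$ meet the $D$ cells of $G_i$, one each. The other rays pass strictly below $G_i$.

(ii) Every hub or gate of $\mathcal I$ with abscissa greater than $\xi_j$ lies strictly above $R_j$.

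(iii) $L\ge\rho s$ for every slope $-s$ in $\mathcal I$.

Let $\mathcal I_o$ be the compact figure formed by $\mathcal I$ and the gates $G_i$.

*Step 2: assembly.* Apply the shear $(a,b)\mapsto(a,b-La)$ to $\mathcal O$. It preserves cells, crossings and shadows, and the $j$-th segment at $o$ now has slope $-(L+s_j)$.

For $\theta>0$, replace each hub $o$ by the copy $o+\theta\mathcal I_o$, and translate the $j$-th segment at $o$ by $\theta(\xi_j,\zeta_j)$. This segment becomes an initial part of the ray $o+\theta R_j$.

Crossings persist under small translations, and a compact set disjoint from a shadow has positive distance from it. Hence, by (A1)–(A3) for $\mathcal O$, the following hold for small $\theta$.

(iv) The copies lie in vertical strips which are more than $\theta$ apart and contain no gate of $\mathcal O$.

(v) The copy at $o$ is disjoint from the shadows of the outer segments that came from other hubs. The outer segments that came from $o$ end to the right of this copy.

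(vi) Each outer segment meets the same cells of $\mathcal O$ as before, at interior points, and its shadow misses the other gates of $\mathcal O$.

*Step 3: verification.* The new hubs are those of the copies, so there are $h(t,d)$ of them. Property (A1) follows from (i) and (iv).

Each new hub carries $d-1$ inner segments and one outer segment. Their slopes satisfy (A2) by (iii). The shadow of an inner segment stays in its own strip. By (ii) and (v), the shadow of an outer segment contains no hub other than its left endpoint. This proves (A2).

An inner segment crosses $t$ gates of its own copy of $\mathcal I$, and by (i) and (iv) its shadow misses all other gates. An outer segment crosses $t-1$ gates of $\mathcal O$ and one new gate, and by (i), (ii), (v) and (vi) its shadow misses all other gates. Each cell is met exactly once. This proves (A3).

An inner and an outer segment share no gate, and neither do inner segments of different copies. Outer segments that came from different hubs share no new gate. Outer segments that came from the same hub share no gate of $\mathcal O$ and at most one new gate. Finally, no two outer segments now start at the same hub. Together with (A4) for $\mathcal I$ and $\mathcal O$, this proves (A4). $\square$

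**Remark 1.** The double induction, with fans of rapidly growing slopes and small inner copies placed at their endpoints, is taken from Shor's proof of the theorem of Wiernik and Sharir [20]; see [18, Section 7.2]. The new elements are the gates and properties (A3) and (A4). They provide many different envelopes, whose values at the gates can be controlled.

**Proposition 4.** *One has $h(t,d)\le A_{2t+2}(D+d)$.*

**Proof.** This is clear for $t=0$. Let $t\ge1$, assume the bound for $t-1$, and put $B=A_{2t}$. For $d\ge1$ and $y=h(t,d-1)\ge D\ge4$,
$$h(t,d)\le yB(2y)\le B(2y)^2\le2^{B(2y)}\le B^{(3)}(y).$$
Thus $h(t,d)\le B^{(3d)}(D)\le B^{(3d+D)}(1)=A_{2t+1}(3d+D)$. For $x=D+d\ge4$ we have $3d+D\le3x\le A_3(x-1)\le A_{2t+2}(x-1)$. Therefore
$$h(t,d)\le A_{2t+1}\big(A_{2t+2}(x-1)\big)=A_{2t+2}(x).\qquad\square$$

## 5. Lower bounds and the main result

We first show how to select a few segments with prescribed heights. The argument uses the following theorem of Karpovsky and Milman [17]. If $\mathcal W\subset[Q]^N$ and
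$$|\mathcal W|>\sum_{i<v}\binom Ni(Q-1)^{N-i},\tag{5}$$
then the projection of $\mathcal W$ to some $v$ coordinates is all of $[Q]^v$. Probabilistic covering arguments for unions of sets appear in [10, 11].

**Proposition 5.** *For every integer $Q\ge2$ there is a positive integer $\kappa$ with the following property. Let $N\ge t\ge32Q$ and $D=\kappa Q^t$. Let $X$ be a set of $N$ elements, and let $\mathcal E$ be a family of at most $2ND/t$ sets of size $t$, not necessarily contained in $X$. Assume that:*

1. *any two sets of $\mathcal E$ share at most one element;*
2. *each $E\in\mathcal E$ has a labelling $\ell_E:E\to[Q]$;*
3. *for each $x\in X$ and $q\in[Q]$, exactly $D/Q$ sets satisfy $x\in E$ and $\ell_E(x)=q$.*

*Then there is $Y\subset X$ with $|Y|\ge N/(4Q)$ such that, for every $w:Y\to[Q]$, the set $Y$ is covered by at most $8\kappa N/t$ sets $E\in\mathcal E$ satisfying $\ell_E=w$ on $E\cap Y$.*

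**Proof.** Choose $\kappa$ so large that $4e^{-\kappa}\le1/2$ and, for every $N$, an $N$-element set has at most $e^{N/(32Q)}$ subsets of size at most $4e^{-\kappa}N$. This is possible by the entropy bound for binomial sums.

Give all elements independent uniform labels $w(x)\in[Q]$. Call $E$ *good* if $\ell_E=w$ on $E$. The expected number of good sets is $|\mathcal E|Q^{-t}\le2\kappa N/t$.

Let $Z$ consist of the elements of $X$ lying in no good set. Fix $x\in X$ and condition on $w(x)$. The $D/Q$ sets with $\ell_E(x)=w(x)$ are disjoint outside $x$, so they are good independently. Hence
$$\mathbb P(x\in Z)=(1-Q^{1-t})^{D/Q}\le e^{-\kappa}.$$

By Markov's inequality, with probability at least $1/2$ there are at most $8\kappa N/t$ good sets and $|Z|\le4e^{-\kappa}N$. So there is a fixed set $Z_0$, with $|Z_0|\le N/2$, such that the event
$$\{Z=Z_0\text{ and there are at most }8\kappa N/t\text{ good sets}\}$$
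has probability at least $\frac12e^{-N/(32Q)}>e^{-N/(16Q)}$.

Put $N'=N-|Z_0|$, and let $\mathcal W$ consist of the restrictions to $X\setminus Z_0$ of the labellings in this event. Then $|\mathcal W|>e^{-N/(16Q)}Q^{N'}$. For $v=\lceil N'/(2Q)\rceil$, Chernoff's inequality gives
$$Q^{-N'}\sum_{i<v}\binom{N'}i(Q-1)^{N'-i}\le e^{-N'/(8Q)}\le e^{-N/(16Q)}.$$
By (5), there is a set $Y\subset X\setminus Z_0$ of size $v$ such that every labelling of $Y$ extends to a labelling in the event. The good sets of the extension form the required cover. $\square$

To pass from segments to max-min functions, let a segment be the graph of a linear function $g$ on $[a_-,a_+]$, and put
$$\psi_T(a)=\min\{g(a),\ g(a)+T(a-a_-),\ g(a)+T(a_+-a)\},\qquad T>0.\tag{6}$$
This function equals $g$ on $[a_-,a_+]$ and tends to $-\infty$ elsewhere as $T\to\infty$.

**Proposition 6.** *If $M\ge3$, then $W_\eta(1,K,M)\ge c_\eta\,p\,\alpha(K)$.*

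**Proof.** Put $Q=\lceil2/\eta\rceil$, take $\kappa$ from Proposition 5, and set
$$t=\lfloor\alpha(K)/2\rfloor-2,\qquad D=\kappa Q^t.$$
We may assume that $t\ge32Q$ and $D+1\le A_3(2t+2)$. Otherwise $\alpha(K)$ is bounded in terms of $\eta$, and the bound $W_\eta\ge p/8$ suffices.

Take the $(t,1,2)$-arrangement of Proposition 3. It has $h=h(t,1)$ segments, and counting crossings shows that it has $N=th/D\ge t$ gates. Put $K_0=8\kappa N/t=8\kappa h/D$. This is an integer. By Proposition 4 and the inequality $2t+3<\alpha(K)$,
$$K_0\le h\le A_{2t+2}\big(A_{2t+3}(2t+2)\big)=A_{2t+3}(2t+3)<K.$$

Let $X$ be the set of gates, and associate with each segment the set of gates it crosses. Divide each gate into $Q$ equal parts, and label each crossing by the part in which it occurs. By (A3) and (A4), Proposition 5 applies. Write the gates of the resulting set $Y$ as $\{a^i\}\times[r_i-\sigma_i,r_i+\sigma_i]$.

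Given $b_i\in[r_i-\sigma_i,r_i+\sigma_i]$, let $w$ assign to the $i$-th gate a part containing $(a^i,b_i)$. Proposition 5 provides at most $K_0$ segments such that every gate of $Y$ is crossed, and is crossed only in its assigned part. By (A3), any other selected segment defined at $a^i$ passes below the gate. So the upper envelope of the selected segments differs from $b_i$ at $a^i$ by less than $2\sigma_i/Q\le\eta\sigma_i$.

For large $T$, the maximum of the corresponding functions (6) agrees with this envelope at all $a^i$. Hence
$$W_\eta(1,K_0,3)\ge\frac N{4Q}=\frac{tK_0}{32\kappa Q},$$
and Proposition 1 completes the proof. $\square$

**Proposition 7.** *If $n,M\ge2$, then $W_\eta^1(n,K,M)\ge c_\eta\,p\log 2K$. If $n\ge5$, then $W_\eta^1(n,K,M)\ge c_\eta\,p\log 2KM$ for all $K,M$.*

**Proof.** Take $Q$ and $\kappa$ as above. Let $t$ be the largest integer with $K_0:=8\kappa^2tQ^t\le K$. As before, we may assume that $t\ge32Q$, and then $t\ge c_\eta\log2K$. Put $D=\kappa Q^t$, $X=[t]\times[tD]$ and $N=t^2D$, so that $K_0=8\kappa N/t$.

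For $s\in[D]$ and integers $-tD<y\le tD$, let
$$E_{s,y}=\{(a_1,sa_1+y):a_1\in[t]\}.$$
There are $2ND/t$ such sets, and any two share at most one point. Each point of $X$ lies in exactly one of them for every $s$. Give all points of $E_{s,y}$ the label $q\in[Q]$ with $q\equiv s\pmod Q$. Proposition 5 applies and yields a set $Y$.

Let $\beta_q$ be the midpoint of the $q$-th of $Q$ equal parts of $[-1,1]$. With $E_{s,y}$ associate the function
$$\beta_q-2|a_2-sa_1-y|.\tag{7}$$
It is a minimum of two linear functions. It equals $\beta_q$ on $E_{s,y}$ and is less than $-1$ on $X\setminus E_{s,y}$. Thus maxima of at most $K_0$ such functions realize every vector in $\{\beta_1,\dots,\beta_Q\}^Y$. It follows that $W^1_\eta(2,K_0,2)\ge tK_0/(32\kappa Q)$, and Proposition 1 gives the first assertion.

The absolute value in (7) can be replaced by a square. The function is then linear in the five variables $a_1,a_2,a_1^2,a_1a_2,a_2^2$. Hence $W^1_\eta(5,K,1)\ge c_\eta K\log2K$. By the analogue of (3), $W^1_\eta(5,1,M)\ge c_\eta M\log2M$. Applying Proposition 1 to both bounds gives the second assertion. $\square$

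We can now prove the main result.

**Proposition 8.** *Let $\Lambda$ be given by Table 1. For all $n,K,M\ge1$,*
$$c\,p\Lambda\le V(n,K,M)\le C\,p\Lambda.$$
*If $n\notin\{3,4\}$ or $2\le M\le K$, then also*
$$c_\eta\,p\Lambda\le W_\eta(n,K,M)\le C\,p\Lambda\qquad(0<\eta<1),$$
*and for $n\ge2$ one may replace $W_\eta$ here by $W^1_\eta$.*

**Proof.** The upper bounds follow from (2) and Proposition 2. The lower bounds for $W_\eta$ and $W^1_\eta$ follow from Propositions 1, 6 and 7, since $\log2KM\le2\log2K$ when $M\le K$. Taking $\eta=1/2$ gives the lower bound for $V$ when $n\le2$.

For $n\ge3$ we use [8, Theorem 1], which states that unions of $K$ half-spaces in $\mathbb R^4$ shatter a set of at least $cK\log K$ points. The half-spaces in its proof have the form $\sum_{i=1}^4z_i/\gamma_i\le4$ with all $\gamma_i>0$ [8, inequality (1)]. They are therefore regions below graphs of linear functions of three variables. Together with (3) and $V\ge p/8$, this gives
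$$V(3,K,1)\ge cK\log2K,\qquad V(3,1,M)\ge cM\log2M.$$
It remains to apply Proposition 1. $\square$

**Remark 2.** The vectors $(\varphi(a^i))_{i\in[m]}$ lie in finitely many subspaces of dimension at most $p$. So for $m>p$ almost no response vector can be interpolated exactly. Proposition 8 shows that interpolation to a fixed relative accuracy can remain possible while $m/p\to\infty$.

**Remark 3.** Let $n,M\ge2$ and $\eta\le1/2$, and take the $m\ge c_\eta p\log2K$ inputs of Proposition 7. Choose $\varphi_0\in\mathcal F(n,K,M)$ with $|\varphi_0(a^i)-r_i|<\eta$ for all $i$, and let $b_i=\varphi_0(a^i)\pm\frac12$ with independent uniform signs. The model is correctly specified and the noise variance is $1/4$, but the optimal value of (1) is always below $\eta^2$. For large $K$ we have $m\ge2p$, so the residual sum of squares divided by $m-p$ is below $2\eta^2$. On training data, the correction by $m-p$ can therefore underestimate the variance by an arbitrarily large factor.

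## 6. Application to ε-nets

Let $P$ be a finite set in the plane. A subset of $P$ is an *$\varepsilon$-net for shadows* if it meets every shadow containing at least $\varepsilon|P|$ points of $P$. Let $\nu(\varepsilon)$ be the least integer such that every $P$ has such a net of size at most $\nu(\varepsilon)$.

The $\varepsilon$-net theorem [6, 15] states that a family of VC-dimension $v$ has $\varepsilon$-nets of size at most $Cv\varepsilon^{-1}\log(2/\varepsilon)$. Nets are known to be related to unions of sets: the lower bound in [8] comes from constructions for nets. Here we pass from unions to nets, for both bounds.

**Proposition 9.** *For $0<\varepsilon\le1/6$,*
$$\frac c\varepsilon\,\alpha\Big(\frac1\varepsilon\Big)\le\nu(\varepsilon)\le\frac C\varepsilon\,\alpha\Big(\frac1\varepsilon\Big).$$

**Proof.** Multiplying the argument of $\alpha$ by a constant changes its value by a bounded amount. We use this without further comment.

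Put $K=\lfloor1/(6\varepsilon)\rfloor$, and let $P$ be a shattered set of size $m=V(1,K,3)$. Suppose that $S\subset P$ and $|S|\le m/2$. Then $P\setminus S$ is the part of $P$ on or below the graph of some $\varphi\in\mathcal F(1,K,3)$. So it is cut out by a union of at most $3K$ shadows. One of these contains at least $m/(6K)\ge\varepsilon m$ points and misses $S$. Thus $\nu(\varepsilon)>m/2$, and Proposition 8 gives the lower bound.

For the upper bound, let $r\ge2$ be a power of two and $|P|=N$. By (6), unions of at most $r$ shadows have VC-dimension at most $V(1,r,3)$. Hence $P$ has a $(1/4)$-net $S$ for such unions with $|S|\le Cr\alpha(r)$.

As long as possible, choose a shadow that misses $S$ and contains at least $N/(2r)$ points of $P$ not covered by the earlier choices. After $r/2$ choices the union would contain at least $N/4$ points and miss $S$. So the process stops earlier, and the set $P'$ of covered points satisfies $|P'|<N/4$.

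Consider a shadow that misses $S$ and contains at least $N/r$ points of $P$. By the stopping rule, it contains more than $N/(2r)>2|P'|/r$ points of $P'$. Therefore $S$, together with a $(2/r)$-net of $P'$, is a $(1/r)$-net of $P$. We obtain
$$\nu(1/r)\le Cr\alpha(r)+\nu(2/r),\qquad\nu(1)=1.$$
Summing over powers of two proves the upper bound. $\square$

**Remark 4.** Alon [1] proved a lower bound of inverse Ackermann type for nets with respect to lines, but the true factor in that problem is logarithmic [16]. The sharp superlinear bounds of [19] have logarithmic or doubly logarithmic factors. Inverse Ackermann bounds are known for weak nets of special point sets [2, 7], where the net need not be a subset of $P$. We are not aware of an earlier geometric family for which ordinary nets were shown to have the exact order $\varepsilon^{-1}\alpha(1/\varepsilon)$.

## 7. Conclusions

We determined the order of the pseudo-dimension of max-min regression functions for every configuration and every number of inputs. With one input, the parameter count has the right order for minima of two linear functions, and it is too small by a factor of order $\alpha(K)$ for minima of three or more. This factor is negligible at practical sizes, but it rules out any linear bound and it determines the size of $\varepsilon$-nets for regions below segments. With two or more inputs, the configurations $(K,2)$ used in [5] already have a logarithmic excess, which is visible in the least squares objective itself.

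Two questions about near interpolation remain open. For $n=1$ our construction uses very unequal scales $\sigma_i$, and we do not know whether $W^1_\eta(1,K,3)$ is superlinear in $K$. For $n\in\{3,4\}$, Proposition 8 gives the order of $V$ in all cases, but it leaves the order of $W_\eta$ undetermined in general when $M=1$ or $M>K$.
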